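# THE NUMBER OF SWITCHINGS IN CONTINUOUS LINEAR-PROGRAMMING PROBLEMS WITH CONSTANT DATA AND A TIME DELAY

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Larsen and Polak [1] extended the bottleneck problems of Bellman [2] and Tyndall [3] to constraints with a unit time delay, and proposed a direct method of solution. A multiplier equation is integrated backward, and the signs of its solution determine a diagonal matrix of zeros and ones. A forward integration then gives a candidate, which is optimal whenever it is feasible. They saw no special difficulty in these integrations. An exact integration, however, has to be restarted each time the diagonal matrix changes. It is therefore natural to ask how the number of these switchings grows with the horizon $T$ when the data are constant and fixed.

Without the delay, the multiplier equation is a continuous, positively homogeneous, piecewise linear differential equation. The switchings of such equations have been studied by Sussmann [4], by Camlibel, Pang and Shen [5], and by Shen [6], and their number grows at most linearly in $T$. Linear growth is also familiar in time-optimal control [7]. With the delay, one can write the successive unit intervals as a single system, a device used by Pullan [8] for network programs. The results just mentioned then show that the number of switchings is finite. They give no rate of growth, since the order of the system increases with $T$. To our knowledge this rate has not been determined.

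We prove three results for problems with $n$ variables and constant data.

1. The number of switchings grows at most exponentially in $T$, with a base which depends on $n$ alone (Theorem 2).
2. Exponential growth occurs. There is a problem with 14 variables and nonnegative integer data, solved by the method of [1] for every $T$, in which every optimal solution has at least $2^{\lfloor T\rfloor}$ jumps when $T\ge1$. With $11m+3$ variables the number is at least $2^{m\lfloor T\rfloor}$ (Theorem 3).
3. There is no gap between linear and exponential growth. For one fixed set of constraints, varying a single parameter in the objective produces each of the orders $T^\alpha$ ($\alpha\ge1$), $T\log T$, $e^{\sqrt T}$ and $\mu^T$ ($1<\mu\le2$). More generally, it produces every order whose increments are positive, nondecreasing, and at most double at each step (Theorem 4).

For the upper bound we combine the Rolle theorem for vector functions of Khovanskii and Yakovenko [9], a matrix form of Pólya's factorization [10], and a weak form of an inequality of Nehari [11]. The versions needed are proved below. The lower bounds borrow the idea of multiplying oscillations by repeated composition, which is well known for deep networks [12]. Here each repetition passes through an integration, so we need a pulse which survives integration exactly. The 14-variable example is written out in the appendix.

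## NOTATION

Vectors are columns, $A^*$ is the transpose of $A$, and $\|A\|$ is its Euclidean operator norm. Inequalities between vectors hold componentwise. The vector $q^+$ has components $\max(q_i,0)$, and $q^-=q^+-q$.

A function is *one-signed* on an interval if it is nonnegative throughout or nonpositive throughout. We write $f\asymp g$ if $f/g$ lies between two positive constants. Differential equations hold almost everywhere, and their solutions are absolutely continuous.

## STATEMENT OF THE PROBLEM

Let $a,b\in R^n$ be constant vectors and $B,C,D$ constant $n\times n$ matrices, with $B$ nonsingular.

**Primal Problem:** Maximize $\int_0^T a^*x(t)\,dt$ over the bounded measurable functions $x$ which vanish for $t<0$ and satisfy, on $[0,T]$,

$$x(t)\ge0,\qquad Bx(t)\le r(t):=b+Cz(t)+Dz(t-1),\qquad z(t)=\int_0^t x(s)\,ds. \tag{1}$$

The method of [1] uses a multiplier $\lambda$ when $B\ge0$ and a multiplier $\delta$ when $B^{-1}\ge0$. They are defined by equations (27) and (28) of that paper. Put $q(s)=(B^*)^{-1}(a-\lambda(T-s))$ in the first case and $q(s)=a-\delta(T-s)$ in the second. Both equations become

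$$q'(s)=Pq^+(s)+Qq^+(s-1),\qquad q(0)=q^0,\qquad q(s)=0\ \text{ for } s<0, \tag{2}$$

where, respectively,

$$P=(CB^{-1})^*,\qquad Q=(DB^{-1})^*,\qquad q^0=(B^*)^{-1}a, \tag{3}$$

$$P=(B^{-1}C)^*,\qquad Q=(B^{-1}D)^*,\qquad q^0=a. \tag{4}$$

Equation (2) has a unique solution on $[0,\infty)$, and this solution does not depend on $T$. Let $\Lambda(s)$ be the diagonal matrix whose $i$th entry is 1 if $q_i(s)>0$ and 0 otherwise. In case (3), the *candidate* of [1] is the solution of

$$Bx(t)=\Lambda(T-t)\,r(t). \tag{5}$$

**Definition:** A *switching* is a point having no neighborhood on which $\Lambda$ is almost everywhere constant. The number of switchings in $(0,T)$ is denoted by $N(T)$. A *crossing* is a point at which some $q_i$ is strictly positive immediately on one side and strictly negative immediately on the other.

**Definition:** A *jump* of $x$ is a point at which no function equal to $x$ almost everywhere is continuous. The least number of jumps in $(0,T)$ of an optimal solution is denoted by $N_*(T)$.

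Since $r$ is continuous, $N_*(T)\le N(T)$ whenever the candidate is optimal. We wish to determine how $N$ and $N_*$ can grow.

## REFORMULATION OF THE PROBLEM

We first show that, in constructing examples, we may work with (2) alone.

**Theorem 1:** Let an equation (2) of order $k$ be given. There is a primal problem of order $k+1$, with nonnegative $a,b,B,C,D$, such that:

(i) its multiplier equation (2), (3) is the given equation together with one further component, which stays positive and does not act on the others;

(ii) for every $T$ the candidate (5) is feasible and optimal;

(iii) if $s\in(0,T)$ is a crossing, every optimal solution has a jump at $T-s$.

The data are integers if $P,Q,q^0$ are. If $q^0$ varies in a bounded set, then $b,B,C,D$ can be kept fixed, and $a$ is an affine function of $q^0$.

**Proof:** Let $G\ge1$ be an integer bounding the absolute values of the entries of $P,Q,q^0$. Take variables $x_0,\dots,x_k$, and put $X=x_0+\dots+x_k$ and $Z=z_0+\dots+z_k$. Maximize the integral of $GX+\sum_{i\ge1}q_i^0x_i$ subject to $x\ge0$ and

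$$
\begin{aligned}
X(t)&\le k+4kG\,Z(t),\\
x_i(t)&\le 1+GZ(t)+GZ(t-1)+\sum_{j\ge1}\big[P_{ji}z_j(t)+Q_{ji}z_j(t-1)\big],\qquad 1\le i\le k.
\end{aligned}\tag{6}
$$

All the data are nonnegative, and $Bx=(X,x_1,\dots,x_k)$. Reading off (3), we obtain the given equation together with

$$q_0'=4kG\,q_0^+ +G\sum_{i\ge1}\big[q_i^+(s)+q_i^+(s-1)\big],\qquad q_0(0)=G.$$

This proves (i).

For every $x\ge0$, the right hand sides of (6) satisfy $1\le r_i\le1+4GZ(t)$ for $i\ge1$. Hence $r_1+\dots+r_k\le r_0$. Since the entry of $\Lambda$ with index 0 is always 1, the Volterra map $x\mapsto B^{-1}\Lambda(T-\cdot)\,r$ preserves nonnegativity. Its iterates, started at zero, converge to the candidate. The candidate is therefore nonnegative, and it is feasible because $r-Bx=(I-\Lambda)r\ge0$.

Put $y(t)=q^+(T-t)$, which vanishes for $t>T$. Integration of (2), (3) gives

$$B^*q(T-t)=a+C^*\int_t^\infty y+D^*\int_{t+1}^\infty y .$$

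Multiply by a feasible $x$, integrate, and change the order of integration. With $q$ evaluated at $T-t$, the result is

$$\int_0^T b^*y\,dt-\int_0^T a^*x\,dt=\int_0^T\big[(q^+)^*(r-Bx)+(q^-)^*Bx\big]\,dt. \tag{7}$$

Both terms on the right are nonnegative, and both vanish for the candidate. This proves (ii), in agreement with Duality Theorem Ia of [1].

Both terms must then vanish for every optimal solution. Thus, for $i\ge1$ and almost all $t$, we have $x_i=r_i\ge1$ where $q_i>0$, and $x_i=0$ where $q_i<0$. This proves (iii).

## AN UPPER BOUND

We shall pass from one unit interval to the next, treating the delayed term as a known input. Counting the switchings of this input is not enough, since the solution may oscillate between them. We shall also count the sign changes of all linear combinations of its derivatives.

**Rotation of a Vector Function.** For a continuous real function $f$ on a closed interval $J$, let $S_J(f)$ be the supremum of those $k$ for which there are points $t_0<\dots<t_k$ in $J$ with $f(t_{j-1})f(t_j)<0$ for $j=1,\dots,k$. For a continuous $u:J\to R^m$, put

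$$\rho_J(u)=\frac1\pi\sup\sum_j\angle\big(u(t_{j-1}),u(t_j)\big).$$

The supremum is over finite increasing sequences of points at which $u\ne0$, and $\rho_J(0)=0$. For $m=1$ we have $\rho_J=S_J$. Both quantities are superadditive over nonoverlapping subintervals.

**Lemma 1:** (i) $\rho_J(u)$ is the mean of $S_J(\omega^*u)$ over the unit vectors $\omega$.

(ii) If $u$ is continuously differentiable, then $\rho_J(u)\le1+\rho_J(u')$.

(iii) If $\rho_J(u)$ is finite, then $J$ can be divided into at most $1+2\pi\rho_J(u)$ intervals, on each of which some component of $u$ is one-signed.

**Proof:** A random hyperplane through the origin separates two nonzero vectors with probability equal to their angle divided by $\pi$. This gives the analogue of (i) for a finite sequence of points. Take increasing finite sets whose union is dense in $\{u\ne0\}$; then (i) follows by monotone convergence. Part (ii) follows from (i) and Rolle's theorem.

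For (iii), call an interval *bad* if every component of $u$ takes both signs on it. In a bad interval choose increasing points which exhibit all these signs, and let $e_0,e_1,\dots$ be the corresponding unit vectors $u/|u|$. For each component $i$ we have $|e_{0,i}|\le\sum_j|e_{j,i}-e_{j-1,i}|$. By Minkowski's inequality,

$$1=|e_0|\le\sum_j|e_j-e_{j-1}|\le\sum_j\angle(e_{j-1},e_j).$$

Hence $J$ contains at most $\pi\rho_J(u)$ nonoverlapping bad intervals.

Starting from the left endpoint $t_0$, let $t_{j+1}$ be the largest point of $J$ for which $[t_j,t_{j+1}]$ is not bad. Unless $t_j$ is the right endpoint, we have $t_{j+1}>t_j$, since otherwise infinitely many disjoint bad intervals would accumulate at $t_j$. The intervals $[t_0,t_2],[t_2,t_4],\dots$ are bad, and (iii) follows.

**Lemma 2:** Let $A$ be an $n\times n$ matrix with $\|A\|\le1$, and let $E$ be an $m\times n$ matrix. Let $J$ have length at most $1/(45n^22^n)$. Suppose that on $J$

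$$y'=Ay+R(t)u+g,\qquad u=Ey+g_0,$$

where $g$ and $g_0$ are smooth, $R$ is measurable, and $\|E\|\,\|R(t)\|\le1$. Then

$$\rho_J(u)\le2\,[\,n+\rho_J(h)\,], \tag{8}$$

where $h$ is obtained from $(g,g_0)$ by a linear differential operator with constant coefficients depending only on $A$ and $E$.

**Proof:** Let $\zeta^n+\alpha_1\zeta^{n-1}+\dots+\alpha_n$ be the characteristic polynomial of $A$, so that $|\alpha_j|\le\binom nj$. Define

$$E_0=E,\quad E_{j+1}=E_jA+\alpha_{j+1}E,\qquad h_0=g_0,\quad h_{j+1}=h_j'+E_jg+\alpha_{j+1}g_0 .$$

By the Cayley–Hamilton theorem, $E_n=0$. Put $h=h_n$ and $u_j=E_jy+h_j$. Then $u_0=u$, $u_n=h$, and

$$u_j'=u_{j+1}+G_j(t)u_0,\qquad G_j=E_jR-\alpha_{j+1}I,\qquad\|G_j\|\le2^n .$$

Thus $U=(u_0,\dots,u_{n-1})$ satisfies $U'=HU+(0,\dots,0,h)$. The matrix $H$ has the $G_j$ in its first block column and identity blocks on its superdiagonal, so that $\|H\|\le1+n2^n$.

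We now remove the first block column by a change of variables. For a block lower triangular matrix $L$ with invertible diagonal blocks $L_0,\dots,L_{n-1}$, let $Y(L)$ have the blocks $L_j^{-1}L_{j+1}$ on its superdiagonal and zeros elsewhere. The superdiagonals of $HL$ and $LY(L)$ agree, and both matrices vanish above the superdiagonal. Hence

$$L'=HL-LY(L) \tag{9}$$

is a differential equation in the block lower triangular matrices. Start it from $L=I$ at the left endpoint of $J$. As long as $\|L-I\|\le\frac12$, we have $\|Y\|\le3$ and $\|L'\|\le\frac32(4+n2^n)\le5n2^n$. The solution therefore exists on all of $J$, and

$$\int_J\|L'\|\,dt\le\frac1{9n}. \tag{10}$$

Put $w=L^{-1}U$. By (9), $w'=Yw+L^{-1}(0,\dots,0,h)$. Writing $v_j=L_jw_j$ for $j<n$ and $v_n=h$, we obtain

$$v_0=u,\qquad w_j'=L_j^{-1}v_{j+1}\qquad(0\le j<n). \tag{11}$$

In particular, each $w_j$ is continuously differentiable.

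Let $\Phi$ be $L_j$ or $L_j^{-1}$, and let $\kappa=1+1/(4n)$. By (10), the condition number of $\Phi(t)$ is at most $\kappa$, and $\int_J\|\Phi'\Phi^{-1}\|\le1/(8n)$. A fixed matrix multiplies angles by at most its condition number. For a fixed vector $e$, the direction of $\Phi(t)e$ moves with speed at most $\|\Phi'\Phi^{-1}\|$. The triangle inequality for angles therefore gives

$$\rho_J(\Phi f)\le\kappa\rho_J(f)+\frac1{8n}$$

for every continuous $f$. Using this twice, together with (11) and Lemma 1(ii), we get

$$\rho_J(v_j)\le\kappa\Big[1+\kappa\rho_J(v_{j+1})+\frac1{8n}\Big]+\frac1{8n}\le\kappa^2\,[1+\rho_J(v_{j+1})].$$

Since $\kappa^{2n}<2$, inequality (8) follows.

**Passage to the Next Interval.** Let $\Pi$ be a partition of a compact interval into $|\Pi|$ closed intervals. Let $V$ be a vector space of real functions which are analytic on each interval of $\Pi$, one-sided values being used at the endpoints. If $V$ is closed under piecewise differentiation, we call $(\Pi,V)$ a *pair*, and define its *weight* by

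$$W=|\Pi|+\sup_{f\in V}\sum_{J\in\Pi}S_J(f).$$

If the components of $h$ belong to $V$, then Lemma 1(i) gives

$$\sum_J\rho_J(h)\le W \tag{12}$$

for every family of nonoverlapping subintervals $J$ of the intervals of $\Pi$.

**Lemma 3:** Let $(\Pi,V)$ be a pair of finite weight $W$, whose intervals have length at most $1/(45n^22^n)$. Let $y'=Py^++g$, where $P$ is $n\times n$, $\|P\|\le1$, and the components of $g$ belong to $V$. Then there is a pair $(\Pi',V')$ of weight at most $(100n)^nW$ such that $\Pi'$ refines $\Pi$, every $y_i$ is one-signed on every interval of $\Pi'$, and $V'$ contains $V$ and all the $y_i$ and $y_i^+$.

**Proof:** We construct successive refinements $\Pi_0=\Pi,\Pi_1,\dots,\Pi_n=\Pi'$. Each interval of $\Pi_l$ carries a *label*, consisting of $l$ indices $i$ for which $y_i$ is one-signed on it, together with their signs. There are at most $(2n)^l$ labels.

Let $J\in\Pi_l$ with $l<n$. Let $u=Ey$ consist of the components not named in its label. Let $A$ be obtained from $P$ by keeping the columns labelled nonnegative and replacing the others by zero. On $J$ we have

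$$y'=Ay+PE^*u^++g,$$

and $u^+$ is the product of $u$ and a measurable diagonal matrix of zeros and ones. Thus Lemma 2 applies with $g_0=0$. The function $h$ has components in $V$ and depends only on the label.

By Lemma 1(iii), we can divide $J$ into at most

$$1+4\pi[n+\rho_J(h)]\le14[n+\rho_J(h)]$$

intervals, on each of which one more component is one-signed. This defines $\Pi_{l+1}$. Applying (12) once for each label, we obtain

$$|\Pi_{l+1}|\le14n|\Pi_l|+14(2n)^lW .$$

By induction, $|\Pi_l|\le(28n)^lW$.

On each interval of $\Pi'$ we have $y'=Ay+g$, where $A$ is determined by one of $2^n$ labels. Hence $y$ and $y^+$ are analytic there. Let $V'$ be spanned by $V$, the functions $y_i$ and $y_i^+$, and all their piecewise derivatives.

Fix $f\in V'$. On the intervals with a given label, repeated substitution of $y'=Ay+g$ gives $f=Ey+g_0$. The constant row $E$ and the function $g_0\in V$ are the same for all these intervals. Lemma 2 with $R=0$, followed by (12), yields

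$$\sum_{J\in\Pi'}S_J(f)\le2n|\Pi'|+2^{n+1}W .$$

The new weight is therefore at most $[(2n+1)(28n)^n+2^{n+1}]W\le(100n)^nW$. This completes the proof.

**Theorem 2:** Suppose that, after a reordering of the components, $P$ is block triangular with diagonal blocks of order at most $d$. (One may always take $d=n$.) Then, for every $Q$, $q^0$ and $T$,

$$N(T)\le2\,(1+\|P\|)\,(100d)^{\,n\lceil T\rceil+d}. \tag{13}$$

**Proof:** Put $\Theta=1+\|P\|$, and $y^k(t)=q(k-1+t/\Theta)$ for $t\in[0,\Theta]$ and $k\ge1$. With $y^0=0$,

$$(y^k)'=\Theta^{-1}P(y^k)^++\Theta^{-1}Q(y^{k-1})^+ .$$

Begin with $V=\{0\}$ and a partition of $[0,\Theta]$ into $\lceil45d^22^d\Theta\rceil$ equal intervals. The weight of this pair is at most $(100d)^d\Theta$.

Apply Lemma 3 to the blocks of $y^1$ in triangular order, then to the blocks of $y^2$, and so on. Each input is a linear combination of positive parts already placed in the space. The blocks of one $y^k$ together multiply the weight by at most $(100d)^n$. After $y^k$ has been treated, the weight is therefore at most $(100d)^{nk+d}\Theta$.

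On each interval of the resulting partition, every component of $y^k$ is analytic and one-signed, so $\Lambda$ is almost everywhere constant. Hence $(k-1,k]$ contains at most $(100d)^{nk+d}\Theta$ switchings. Summation over $k\le\lceil T\rceil$ gives (13).

**Remark:** If $Q=0$, one application of Lemma 3 to the whole horizon recovers the linear bound $N(T)=O(1+T)$.

## EXPONENTIAL GROWTH

**A Pulse Which Reproduces Itself.** Fix an integer $p\ge2$ and put $K=5p$. Let $\psi:R\to R^2$ be the continuous function which vanishes outside $(0,5)$, is linear between consecutive integers, and has the values

$$\psi(1)=(2,-K),\qquad\psi(2)=\psi(3)=(0,2K),\qquad\psi(4)=(-2,-3K).$$

Let $\Gamma(\tau)=\int_0^\tau\psi$. Then $\Gamma(2)=(2,0)$, $\Gamma(3)=(2,2K)$, and $\Gamma$ vanishes outside $(0,5)$. Moreover $\Gamma_1\ge0$, and

$$\Gamma_2\le0\ \text{ on }[0,2],\qquad\Gamma(\tau)=(2,\,2K(\tau-2))\ \text{ on }[2,3],\qquad\Gamma_2\ge K\Gamma_1\ \text{ on }[3,5]. \tag{14}$$

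Indeed, $\Gamma_2$ vanishes at 0 and 2, and between these points it first decreases and then increases. Likewise $\Gamma_2-K\Gamma_1$ vanishes at 3 and 5, and between them it first increases and then decreases.

Put $c_j=\psi(j+1)-2\psi(j)+\psi(j-1)$ for $j=0,\dots,5$. Then $\psi(\tau)=\sum c_j(\tau-j)^+$ and $\sum c_j=\sum jc_j=0$. For $i=0,\dots,p-1$, define

$$F_i(u,v)=\sum_{j=0}^5c_j\,\big(v-(5i+j)u\big)^+ .$$

For $u>0$ we have $F_i(u,v)=u\,\psi(v/u-5i)$. Call a point $(u,v)$ *idle* if $u\ge0$ and either $v\le0$ or $v\ge Ku$. Every $F_i$ vanishes at the idle points.

**Definition:** Let $\xi=(u,v)$ be a continuous plane curve. A *ramp* of height $\alpha>0$ is a closed interval on which $u=\alpha$ and $v/u$ increases linearly from 0 to $K$. The interval $[k,k+1]$ is *period* $k$, and $[k,k+\frac12]$ is its *window*. We say that $\xi$ has a *$\nu$-train* in period $k$ if it has $\nu$ nonoverlapping ramps in the window and is idle during the rest of the period.

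**Lemma 4:** Let $\xi$ have a $\nu$-train in period $k$, with heights at most 1, and let $1\le p'\le p$. Then

$$\tilde\xi(s)=\int_k^s(F_0+\dots+F_{p'-1})(\xi(t))\,dt$$

has a $p'\nu$-train in period $k$, with heights at most 1. It vanishes outside the ramps of $\xi$. It consists of $p'\nu$ copies of $\Gamma$, each affinely rescaled in time and multiplied by a factor in $(0,1]$.

**Proof:** The integrand vanishes outside the ramps. On a ramp of height $\alpha$ and length $\ell$, it is the derivative of

$$\frac{\alpha\ell}K\sum_{i<p'}\Gamma(v/u-5i). \tag{15}$$

This expression vanishes at both ends of the ramp, so it equals $\tilde\xi$ there. Its terms have nonoverlapping supports. By (14), each term has one ramp, of height $2\alpha\ell/K\le1$, and is otherwise idle. This completes the proof.

**The First Pulse.** The history in (2) is zero, so the first ramp must be produced by the equation itself. For $s\ge0$ let $e(s)=1$ and $\theta(s)=\min(2s-1,1)$. As in (2), these and all later components are zero for $s<0$. Then

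$$e'=0,\qquad\theta'=2e^+(s)-2e^+(s-1).$$

Define

$$\sigma(s)=(0,2K)\,[e^+(s)-e^+(s-1)]-(4,8K)\,[\theta^+(s)-e^+(s-1)]. \tag{16}$$

This function vanishes for $s>1$. On $[0,1]$, the solution of $\xi'=\sigma$, $\xi(0)=(1,0)$ is

$$u=1-(\theta^+)^2,\qquad v=2Ks-2K(\theta^+)^2. \tag{17}$$

The interval $[0,\frac12]$ is a ramp of height 1. On $[\frac12,1]$ we have $u\ge0$ and $v-Ku=K\theta(1-\theta)\ge0$. Thus (17) has a 1-train in period 0, and it ends at the origin.

**Theorem 3:** For every $m\ge1$ there is a primal problem of order $11m+3$, with constant nonnegative integer data and with $P$ triangular, whose candidate is optimal for every $T$ and for which

$$N(T)\ge N_*(T)\ge2^{m\lfloor T\rfloor}\qquad(T\ge1).$$

**Proof:** Take $p=2$ and $F=F_0+F_1$. Define curves $\xi_l=(u_l,v_l)$ by

$$
\begin{aligned}
\xi_1'(s)&=\sigma(s)+F(\xi_m(s-1)),&\xi_1(0)&=(1,0),\\
\xi_l'(s)&=F(\xi_{l-1}(s)),&\xi_l(0)&=0\qquad(2\le l\le m).
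\end{aligned}\tag{18}
$$

By (17), Lemma 4 and induction, $\xi_l$ has a $2^{km+l-1}$-train in period $k$ and vanishes at the end of that period.

Let $q$ consist of $e$, $\theta$, and the $11m$ functions $v_l-ju_l$ with $0\le j\le10$. By (16) and (18), it satisfies an equation (2) with integer data. The matrix $P$ is triangular when $e$ and $\theta$ come first and the other components are ordered by $l$. It remains triangular when the further component of Theorem 1 is placed last.

In period $\lfloor T\rfloor-1$ the curve $\xi_m$ has $2^{m\lfloor T\rfloor-1}$ ramps. The components $v_m-u_m$ and $v_m-2u_m$ give two distinct crossings inside each of them. Theorem 1 now completes the proof.

## PRESCRIBED GROWTH

We shall now let the equation decide, period by period, whether the pulses are to be multiplied or merely copied. All the decisions will be encoded in one initial value.

**A Gate.** Put $\chi(s)=1-\cos\pi(s-\frac34)$. For a constant $c>0$ and $s\ge0$, define

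$$\beta'(s)=1-c\,\eta^+(s-1),\qquad\eta=\beta-\tfrac78-16\chi,\qquad w=\beta+\tfrac14, \tag{19}$$

$$\gamma(s)=(1-s)^++\int_{s-1}^sw^+(t)\,dt. \tag{20}$$

Note that $\gamma\ge0$.

**Lemma 5:** There is a $c$ with the following property. Let $\omega_0=0,\omega_1,\omega_2,\dots$ be a sequence of zeros and ones without two consecutive ones. Call period $2k+1$ *open* if $\omega_k=1$, and call all other periods *closed*. Then, for some $\beta(0)\in[0,\frac14]$:

(i) $\gamma=0$ on the window of each open period;

(ii) $\gamma\ge\frac1{32}$ on the window of each closed period, and on all of period 0;

(iii) $\eta$ and $w$ contribute a bounded number of switchings per period.

**Proof:** Write $\beta_k=\beta(2k)$. Suppose that $\beta_k\le\frac14$ and that $\eta\le0$ on $[2k-1,2k]$, as is the case for $k=0$. Let $s=2k+t$ with $0\le t\le2$, and put $\tau=t-\frac34$. Then $\beta(s)\le\beta_k+t$, with equality for $t\le1$. Since $1-\cos\pi\tau\ge\tau^2$ for $|\tau|\le\frac54$,

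$$\eta(s)\le\beta_k-\tfrac18+\tau-16\tau^2 .$$

Consequently $\eta\le0$ unless $\frac58<t<\frac78$. In particular, $\eta\le0$ on $[2k+1,2k+2]$. If $\beta_k\le0$, then $\eta<0$ for all $t\in[0,2]$. It follows that $\beta'=1$ except possibly for $\frac{13}8<t<\frac{15}8$, and that $\beta_{k+1}=\varphi(\beta_k)$, where

$$\varphi(x)=x+2-c\int_{5/8}^{7/8}\big(x+t-\tfrac78-16\chi(t)\big)^+dt .$$

The function $\varphi$ is continuous, and $\varphi(x)=x+2$ for $x\le0$. The integral is positive at $x=\frac14$, so we may fix $c$ with $\varphi(\frac14)\le-2$.

Put $I_0=[0,\frac14]$ and $I_1=[-2,-\frac74]$. Then $\varphi(I_0)\supset I_0\cup I_1$ and $\varphi(I_1)=I_0$. We apply the usual covering argument [13]. For each $k$, the set of $x$ with $\varphi^j(x)\in I_{\omega_j}$ for all $j\le k$ is compact and nonempty. These sets decrease, so they have a common point, which we take as $\beta(0)$. By induction, $\beta_k\in I_{\omega_k}$ for all $k$, and the preceding description holds on every interval $[2k,2k+2]$.

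If $\omega_k=1$, then $w\le t-\frac32\le0$ on $[2k,2k+\frac32]$. This proves (i).

In period 0 we have $w\ge\frac14$, and hence $\gamma\ge\frac14$. On the window of a period $j\ge1$ we have $\gamma\ge\int_{j-1/2}^jw^+$. There are three closed cases.

- If $j=2k+1$ and $\omega_k=0$, then $w\ge\frac34$ for $\frac12\le t\le1$.
- If $j=2k+2$ and $\omega_k=0$, then $w\ge\frac74$ for $\frac32\le t\le\frac{13}8$.
- If $j=2k+2$ and $\omega_k=1$, then $w\ge t-\frac74$ for $\frac74\le t\le2$.

In each case the integral is at least $\frac1{32}$. This proves (ii).

Finally, $\eta$ is concave for $\frac58\le t\le\frac78$ and nonpositive for the other values of $t$. Hence each of the sets $\{\eta>0\}$ and $\{w'<0\}$ meets $[2k,2k+2]$ in at most one interval. This proves (iii).

**Theorem 4:** For every $L\ge1$ there are constant nonnegative $b,B,C,D$, and a line segment of constant nonnegative vectors $a$, with the following property. For every sequence satisfying

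$$0<f_k\le f_{k+1}\le Lf_k\qquad(k=0,1,\dots),$$

there is an $a$ on the segment for which the candidate is optimal for every $T$, and

$$N(T)\asymp N_*(T)\asymp f_0+f_1+\dots+f_{T-1}\qquad(T=1,2,\dots). \tag{21}$$

**Proof:** Take an integer $p\ge\max(2,L^4)$. Choose $M$ so that $M/32>|v-ju|$ for $0\le j\le K$ and for all points $(u,v)$ of the curves $\Gamma$ and (17). Define $\xi=(u,v)$ by $\xi(0)=(1,0)$ and

$$\xi'(s)=\sigma(s)+F_0(\xi(s-1))+\sum_{i=1}^{p-1}\sum_{j=0}^5c_j\,\big(v-(5i+j)u-M\gamma\big)^+(s-1). \tag{22}$$

Let $q$ consist of the functions

$$e,\quad\theta,\quad2+\cos\pi(s-\tfrac34),\quad2+\sin\pi(s-\tfrac34),\quad w,\quad\eta,$$

$$v-ju\quad(0\le j\le5),\qquad v-ju-M\gamma\quad(5\le j\le K).$$

The two trigonometric components are positive, and

$$\gamma'=w^+(s)-w^+(s-1)-e^+(s)+e^+(s-1).$$

It follows from (16), (19) and (22) that $q$ satisfies an equation (2) with fixed $P$ and $Q$. Its initial vector is an affine function of $\beta(0)\in[0,\frac14]$. Theorem 1 supplies the constraints, the segment, and the optimality of the candidate.

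Choose $\beta(0)$ by Lemma 5, for a sequence $\omega$ to be specified. We claim that $\xi$ has a $\nu_k$-train in period $k$, where

$$\nu_0=1,\qquad\nu_{k+1}=\begin{cases}p\,\nu_k&\text{if period }k\text{ is open},\\ \nu_k&\text{if period }k\text{ is closed},\end{cases}$$

and that for $k\ge1$ it has the form described in Lemma 4.

In period 0 the curve is (17). Suppose the claim holds in period $k$. If this period is closed, the components containing $\gamma$ are nonpositive throughout it. Indeed, on the window (and on all of period 0) this follows from Lemma 5(ii) and the choice of $M$, while elsewhere $\xi=0$. If the period is open, then $\gamma=0$ on the window and $\xi=0$ outside it. The positive parts of these components are then the same as if $\gamma$ were absent. Thus in period $k+1$ the right hand side of (22) is $F_0$ or $F_0+\dots+F_{p-1}$, respectively, evaluated at $\xi(s-1)$. Since $\xi(k+1)=0$, Lemma 4 proves the claim.

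Each ramp contains a crossing of $v-u$. On the other hand, each copy of $\Gamma$ consists of five quadratic arcs, and so contributes a bounded number of switchings. The remaining components contribute a bounded number per period, by Lemma 5(iii). Hence, for some constant $c'$,

$$\sum_{k<T}\nu_k\le N_*(T)\le N(T)\le c'\sum_{k<T}\nu_k. \tag{23}$$

It remains to choose $\omega$. Let $m_i=\lfloor\log_p(f_{4i}/f_0)\rfloor$. Since $L^4\le p$, each difference $m_i-m_{i-1}$ is 0 or 1. Put $\omega_{2i}=m_i-m_{i-1}$ for $i\ge1$, and let all other terms of $\omega$ be zero. Then $\nu_{4i+2}=p^{m_i}$, which is within a factor $p$ of $f_{4i}/f_0$. Consecutive terms of either sequence have their ratio in $[1,p]$, so $\nu_k\asymp f_k$. Now (21) follows from (23), and the proof is complete.

**Remark:** The value $L=2$ gives all the orders listed in the introduction. For example, $f_k=(k+k_0)^{\alpha-1}$, with $k_0$ large, gives $T^\alpha$.

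## A SPECIAL CASE

The two hypotheses of [1], $B\ge0$ and $B^{-1}\ge0$, play parallel roles there. For nonnegative $C$ and $D$ they lead to very different numbers of switchings.

**Theorem 5:** Let $a$ be constant and let $B^{-1},C,D$ be nonnegative. Then the multiplier equation (2), (4) has at most $n$ switchings, whatever the horizon.

**Proof:** The matrices $P$ and $Q$ are nonnegative, so every $q_i$ is nondecreasing on $[0,\infty)$.

In Theorems 3 and 4, by contrast, $B$, $C$ and $D$ are nonnegative, and $B$ differs from the identity in only one row.

## CONCLUDING REMARKS

**The Rate of Growth.** Consider the supremum of $\limsup_{T\to\infty}T^{-1}\log_2(1+N(T))$ over all constant data of order $n\ge14$. By Theorems 2 and 3, with constant components added if necessary, it lies between $\lfloor(n-3)/11\rfloor$ and $n\log_2(100n)$. If $P$ is required to be triangular, it lies between $\lfloor(n-3)/11\rfloor$ and $7n$, and is thus determined up to a constant factor. We have not decided whether the factor $\log n$ is needed for general $P$.

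**Computational Aspects.** Any method which lists the pieces of an exactly optimal solution can require a number of steps exponential in $T$, even for one fixed problem. This is no fault of the method of [1], since every optimal solution has the jumps. The examples rest on exact cancellations, however, and their later pulses are very small. We make no claim about generic data or about the cost of approximate solutions.

## APPENDIX

### AN EXAMPLE

Take $m=1$ in Theorem 3. For $s>1$, equation (18) reads

$$(u,v)'(s)=\sum_{j=0}^{10}(A_j,B_j)\,\big(v(s-1)-ju(s-1)\big)^+,$$

with the following coefficients.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $A_j$ | 2 | −4 | 2 | −2 | 4 | 0 | −4 | 2 | −2 | 4 | −2 |
| $B_j$ | −10 | 40 | −30 | −50 | 80 | −40 | 40 | −30 | −50 | 80 | −30 |

The eleven functions $v-ju$, together with $e$, $\theta$ and the further component of Theorem 1, correspond to the 14 variables of (6).

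By (15), each ramp produces two ramps in the next period, which occupy its third and eighth tenths. The ramps of period $k$ are therefore the closures of the $2^k$ intervals of the window on which the first $k$ decimal digits of $2(s-k)$ are all 2 or 7. On each of them, as $s=T-t$ increases, the nine activities with $1\le j\le9$ pass in turn from zero to full capacity in every optimal solution.

The height of these ramps is $10^{-k(k+1)/2}$. Thus $(u,v)$ decays faster than every exponential, yet does not vanish identically on any period. By a theorem of Henry [14], a solution of a linear autonomous retarded equation which decays this fast must vanish after a finite time. The example shows that this fails once positive parts are admitted.
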